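# Sharp Limits on Covertness in Discrete-Time Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary is covert against a change detector if Lorden's optimal detection delay $n(\gamma)$ is of the same order as the required mean time to false alarm $\gamma$. Ramtin, Nain and Towsley obtained the asymptotics of $n(\gamma)$ for such adversaries under two conditions that make the overshoots of the log-likelihood ratio vanish. We determine how far the delay can move when these conditions are removed. We consider independent observations with known, mutually absolutely continuous pre- and post-change densities, and allow randomized stopping rules. For every such pair, at Hellinger distance $H>0$, and every $\gamma>1$, we prove
$$\frac{\gamma}{(1+H\sqrt\gamma)^2}\le n(\gamma)\le 1+\frac{\log(1+\gamma H^2)}{H^2}.$$
Covertness is therefore equivalent to $\gamma H^2=O(1)$. Both bounds are asymptotically attained whenever $\gamma H^2$ has a finite positive limit. For every $\gamma$, we find the largest delay at a given Rényi divergence of order $1/2$ to within $3/2$ observations, and the exact smallest Kullback–Leibler divergence, in either direction, that permits a given delay. We also obtain the sharp asymptotic bounds when only the upper overshoot is assumed to vanish.

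## I. Introduction

In quickest change detection (QCD), a detector watches a stream whose distribution switches at an unknown time. It must raise an alarm soon after the switch while keeping the average time to false alarm (AT2FA) above a level $\gamma$. For a fixed pair of distributions, the optimal worst-case average detection delay $n(\gamma)$ is achieved by Page's CuSum rule and grows like $\log\gamma$ [6]–[8].

An adversary who knows $\gamma$ can choose a post-change distribution that depends on it, and is called covert if $n(\gamma)=\Theta(\gamma)$. This notion comes from covert communication [5] and was brought to QCD in [2]–[4]. The closest work to ours is that of Ramtin, Nain and Towsley [1]. They assume that the overshoots of the underlying sequential test vanish at both boundaries, and express $n(\gamma)$ through the Kullback–Leibler (KL) divergences. In their Gaussian and exponential models, $n(\gamma)/\gamma\to G(y)/y$ when $\gamma$ times the divergence tends to $y$. The function $G$ is the one found for Brownian motion in [2].

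The overshoot conditions restrict the adversary, who has no reason to respect them. Changing the frequency of a rare event can already violate them. We therefore ask how large, and how small, the delay can be over all changes of a given size.

The non-asymptotic bounds that we know of do not settle this question. The classical upper bound uses the threshold $\log\gamma$ [7], [9], and exceeds the trivial bound $\gamma$ when the divergence is of order $1/\gamma$. Ramdas [10, Prop. 4.7] proves a finite-$\gamma$ information inequality for composite models, under the stronger constraint that a false alarm by time $k$ has probability at most $k/\gamma$. For a simple model with KL divergence $D$, it implies $D\mu+\log\mu+1\ge\log\gamma$ for the mean delay $\mu$. Our Proposition III.1 gives the exact inequality of this type for Lorden's problem. Tajer [11] bounds Pollak's risk from below when the likelihood ratio is bounded away from zero. Finally, the Hellinger distance is known to govern fixed-sample testing and change-point estimation up to constant factors (see [12]). Its appearance here is thus to be expected, and our contribution lies in the exact constants.

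We show that the extreme changes are Bernoulli changes. At a given Hellinger distance, the easiest to detect makes a rare event more frequent. The hardest, asymptotically, suppresses a rare event. When $\gamma H^2\to1$, for instance, the Gaussian model gives $n(\gamma)/\gamma\to0.364$, while the extremes are $1/4$ and $\log 2\approx0.693$. If only the upper overshoot vanishes, the first and third regimes of [1] survive after the KL divergence is reversed. The Brownian formula then becomes the lower end of a sharp interval.

The main difficulty is the upper bound. Instead of estimating the AT2FA and the delay separately, we bound the slope of one against the other as the threshold moves. The overshoot enters this slope through a factor that dominates its effect on the delay. This leaves a differential inequality in which the overshoot no longer appears.

Section II sets up the problem and Section III proves the bounds for finite $\gamma$. Section IV derives their consequences for covertness, Section V presents the extremal models, and Section VI concludes.

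## II. Basic elements of Lorden's problem

Let $X_1,X_2,\ldots$ be independent real random variables, with probability density function (pdf) $q_0$ before time $t$ and pdf $q_1\ne q_0$ from time $t$ on. The corresponding operators are $\mathbb P_t$ and $\mathbb E_t$, and $t=\infty$ means no change. As in [1], the log-likelihood ratio $Y_k=\log(q_1(X_k)/q_0(X_k))$ is a.s. finite under both pdfs. We write $Y=Y_1$, $L=e^Y$ and $S_k=Y_1+\cdots+Y_k$.

The detector may randomize. We set $\mathcal F_k=\sigma(X_j,U_j:j\le k)$, where the $U_j$ are independent uniform variables, independent of the observations. For $\gamma>1$ and stopping times $T\ge1$, define
$$J(T)=\sup_{t\ge1}\operatorname{ess\,sup}\mathbb E_t[(T-t+1)^+\mid\mathcal F_{t-1}],\qquad n(\gamma)=\inf\{J(T):\mathbb E_\infty[T]\ge\gamma\}.$$
A geometric time that ignores the data shows that $1\le n(\gamma)\le\gamma$. Our lower bounds hold a fortiori without randomization. Our upper bounds use it only when $Y$ has atoms.

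We use the divergences
$$D_1=\mathbb E_1[Y],\quad D_0=-\mathbb E_\infty[Y],\quad H^2=\int(\sqrt{q_1}-\sqrt{q_0})^2,\quad R=-2\log\int\sqrt{q_0q_1}.$$
Here $D_1=D(q_1\|q_0)$ and $D_0=D(q_0\|q_1)$ may be infinite. The quantity $R$ is the Rényi divergence of order $1/2$, and $R\ge2(1-e^{-R/2})=H^2$.

The function $G$ of [1], [2] has the parametric form
$$G(e^h-h-1)=e^{-h}+h-1,\qquad G'(e^h-h-1)=e^{-h},\qquad h\ge0.\tag{1}$$
It is increasing and concave, with $G(0)=0$ and $G'(0)=1$. Also, $G(y)\sim\log y$ as $y\to\infty$.

Now let $q_1$ depend on $\gamma$, and let $T=\inf\{k\ge1:S_k\notin(a,b)\}$ for fixed $a<0<b$. The two overshoot conditions of [1] are
$$\text{(U)}\quad\lim_{\gamma\to\infty}\mathbb E[S_T-b\mid S_T\ge b]=0,\qquad\text{(L)}\quad\lim_{\gamma\to\infty}\mathbb E[S_T-a\mid S_T\le a]=0,$$
for all such $a,b$ and under both pdfs. When they hold, $q_1\to q_0$ and the divergences are finite, [1, Prop. III.3] gives
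$$n(\gamma)\sim G(\gamma D_0)/D_1.\tag{2}$$

*Notation:* $\mathrm{kl}(p\|p')$ is the KL divergence between Bernoulli laws. A *Bernoulli pair* with parameters $(p_0,p_1)$ is built from any $q_0$ as follows. Choose a set $\mathcal A$ of $q_0$-probability $p_0$, and let $q_1/q_0$ equal $p_1/p_0$ on $\mathcal A$ and $(1-p_1)/(1-p_0)$ elsewhere.

## III. Bounds on $n(\gamma)$ for arbitrary pdfs

Throughout this section $\gamma>1$ and the pair $(q_0,q_1)$ are fixed.

### A. Lower bounds

All our lower bounds come from a drift argument applied to the remaining delay.

**Lemma III.1.** Let $n>n(\gamma)$, let $c\in\mathbb R$, and let $\Psi:[0,n]\to\mathbb R$ be continuous and non-decreasing. Assume that
$$\mathbb E_\infty[\Psi(Z)]\ge\Psi(u)+c\tag{3}$$
whenever $0\le u\le n-1$ and $Z$ is a $[0,n]$-valued function of $(X_1,U_1)$ with $\mathbb E_1[Z]=u+1$. Then $c\gamma\le\Psi(n)-\Psi(0)$.

*Proof:* The claim is trivial if $c\le0$. Otherwise, take $T$ with $J(T)\le n$ and $\mathbb E_\infty[T]\ge\gamma$, and set
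$$Z_k=n-\mathbb E_1[(T-k)^+\mid\mathcal F_k].$$
Given $\mathcal F_k$, the future has the same law under $\mathbb P_1$ and $\mathbb P_{k+1}$. Moreover, all the measures $\mathbb P_t$ are equivalent on $\mathcal F_k$. Hence $Z_k\in[0,n]$ a.s.

On $\{T>k\}$ we have $Z_k\le n-1$ and $\mathbb E_1[Z_{k+1}\mid\mathcal F_k]=Z_k+1$. On $\{T\le k\}$ we have $Z_{k+1}=Z_k=n$. Applying (3) conditionally on $\mathcal F_k$ gives
$$\mathbb E_\infty[\Psi(Z_{k+1})-\Psi(Z_k)]\ge c\,\mathbb P_\infty(T>k).$$
Summing over $k\ge0$ completes the proof. ∎

In each application we may assume that $c>0$, and we let $n\downarrow n(\gamma)$ in the resulting inequality.

**Proposition III.1** (Easiest change). Let $p_0=1/\gamma$ and $p_1=1/n(\gamma)$. Then
$$D_1\ge\mathrm{kl}(p_1\|p_0),\qquad D_0\ge\mathrm{kl}(p_0\|p_1),\qquad e^{-R/2}\le\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}.\tag{4}$$
For every $p\in(1/\gamma,1)$, the Bernoulli pair $(1/\gamma,p)$ has $n(\gamma)=1/p$, and all three inequalities are then equalities.

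*Proof:* First take $\Psi(u)=e^{\theta u/n}$ with $\theta>0$. By Jensen's inequality,
$$\mathbb E_\infty[\Psi(Z)]=\mathbb E_1[e^{\theta Z/n-Y}]\ge\Psi(u)e^{\theta/n-D_1}.$$
Since $\Psi\ge1$, (3) holds with $c=e^{\theta/n-D_1}-1$. Lemma III.1 yields
$$D_1\ge\theta p_1-\log(1-p_0+p_0e^\theta).\tag{5}$$

Next fix $\theta\in(0,1)$, put $F=1-\theta Z/n$, and take $\Psi(u)=-\log(1-\theta u/n)$. Jensen's inequality gives $\mathbb E_\infty[\log(FL)]\le\log\mathbb E_1[F]$. Therefore
$$\mathbb E_\infty[\Psi(Z)]\ge\Psi(u+1)-D_0\ge\Psi(u)+\Psi(1)-D_0,$$
because $\Psi$ is convex and $\Psi(0)=0$. Lemma III.1 yields
$$D_0\ge p_0\log(1-\theta)-\log(1-\theta p_1).\tag{6}$$

Last, take $\Psi(u)=(1-\theta u/n)^{-1}$. The Cauchy–Schwarz inequality gives $e^{-R}\le\mathbb E_1[F]\,\mathbb E_\infty[1/F]$. Therefore
$$\mathbb E_\infty[\Psi(Z)]\ge e^{-R}\Psi(u+1)\ge e^{-R}\Psi(1)\Psi(u).$$
So (3) holds with $c=e^{-R}\Psi(1)-1$, and
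$$e^{-R}\le(1-\theta p_1)\Big(1-p_0+\frac{p_0}{1-\theta}\Big).\tag{7}$$

Let $\omega=p_1(1-p_0)/(p_0(1-p_1))\ge1$. We obtain (4) by choosing $e^\theta=\omega$ in (5), $1-\theta=1/\omega$ in (6), and $1-\theta=\omega^{-1/2}$ in (7). The cases $\omega\in\{1,\infty\}$ follow by taking limits in $\theta$.

For the Bernoulli pair, the first visit to $\mathcal A$ has AT2FA $\gamma$ and delay $1/p$, so $p_1\ge p$. The first inequality in (4) reads $\mathrm{kl}(p\|p_0)\ge\mathrm{kl}(p_1\|p_0)$, so $p_1\le p$. ∎

**Corollary III.1.** With $G'(\infty)=0$,
$$n(\gamma)\ge\frac{\gamma}{(1+H\sqrt\gamma)^2},\qquad n(\gamma)\ge\gamma\,G'(\gamma D_0).\tag{8}$$

*Proof:* The last inequality in (4) gives $H\ge\sqrt{p_1}-\sqrt{p_0}$, which is the first claim. For the second, write $p_1/p_0=e^h$. Since $\mathrm{kl}(p_0\|p_1)\ge p_0\log(p_0/p_1)+p_1-p_0$, we have $\gamma D_0\ge e^h-h-1$. Now use (1) and the fact that $G'$ is decreasing. ∎

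The next result turns (2) into an inequality that needs no overshoot condition. Define
$$f_1(t)=t\log t-t+1,\qquad f_0(t)=t-1-\log t,\qquad f=\min\{f_0,f_1\}.$$
Then $D_i=\mathbb E_\infty[f_i(L)]$ for $i=0,1$. Set $D_*=\mathbb E_\infty[f(L)]$.

**Proposition III.2.**

(a) If $D_1<\infty$, then $n(\gamma)\ge G(\gamma D_*)/D_1$.

(b) If $Y\le M$ a.s., then $n(\gamma)\ge M^{-1}\log\big(1+\gamma(1-e^{-M})\big)$.

*Proof:* (a) Let $\Gamma=G^{-1}$, a convex function, and let $\kappa(\lambda)=\sup_{z\ge0}(\lambda z-\Gamma(z))$. By (1), $\kappa(\lambda)=0$ for $\lambda\le1$, and $\kappa(\lambda)=(\lambda+1)\log\lambda-2(\lambda-1)$ for $\lambda\ge1$. Thus $\kappa''(\lambda)=(\lambda-1)^+/\lambda^2$.

The function $f$ equals $f_1$ on $(0,1]$ and $f_0$ on $[1,\infty)$, so $f''(t)=\min\{1/t,1/t^2\}$. For $\lambda\ge1$,
$$\frac{d^2}{dt^2}\kappa(\lambda t)=\Big(\frac\lambda t-\frac1{t^2}\Big)^+\le\lambda f_1''(t)-f''(t).$$
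Integrating twice from $t=1$, and using $\mathbb E_\infty[L]=1$, we obtain
$$\mathbb E_\infty[\kappa(\lambda L)]\le\kappa(\lambda)+\lambda D_1-D_*.$$

Take $\Psi(u)=\Gamma(D_1u)$. Given $u$, choose $\lambda=\Gamma'(D_1u)\ge1$, so that $\kappa(\lambda)=\lambda D_1u-\Psi(u)$. The definition of $\kappa$ gives $\Psi(Z)\ge\lambda LD_1Z-\kappa(\lambda L)$. Hence
$$\mathbb E_\infty[\Psi(Z)]\ge\lambda D_1(u+1)-\kappa(\lambda)-\lambda D_1+D_*=\Psi(u)+D_*.$$
Lemma III.1 gives $\gamma D_*\le\Gamma(D_1n(\gamma))$.

(b) Take $\Psi(u)=e^{Mu}-1$, which is non-negative and convex. Then
$$\mathbb E_\infty[\Psi(Z)]\ge e^{-M}\mathbb E_1[\Psi(Z)]\ge e^{-M}\Psi(u+1)=\Psi(u)+1-e^{-M},$$
and Lemma III.1 applies. ∎

### B. Upper bound

We now state the main result. Let $K=\mathbb E_1[\min\{Y,1/2\}]$. It is finite because $\mathbb E_1[Y^-]\le1/e$.

**Proposition III.3** (Hardest change). For $\Delta=R$, and also for $\Delta=K$ when $K>0$,
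$$n(\gamma)\le1+\frac{\log(1+(\gamma-1)\Delta)}{\Delta}.\tag{9}$$
Moreover, for every $q_0$, every $r>0$ and every $\gamma>1$,
$$-\frac12\le\sup_{q_1:\,R=r}n(\gamma)-\frac{\log(1+\gamma r)}{r}\le1.\tag{10}$$

The proof uses three lemmas. We assume for now that $Y$ has no atoms, and remove this assumption in Appendix C.

For real $w$ and $h$, define the CuSum statistic and stopping time by
$$W_0=w,\qquad W_k=W_{k-1}^++Y_k,\qquad\tau_h^w=\inf\{k\ge1:W_k>h\},\qquad\tau_h=\tau_h^0.$$
Negative thresholds are allowed. The time $\tau_h^w$ is non-increasing in $w$, non-decreasing in $h$, and at most $\tau_h$. It has finite mean under both pdfs, because a long enough run of positive increments triggers the alarm. Since $\tau_h^w\le\tau_h$, we have $J(\tau_h)=\mathbb E_1[\tau_h]$.

Almost surely $W_k\ne h$ for all $k\ge1$. By dominated convergence, $h\mapsto\mathbb E[\tau_h^w]$ is therefore continuous for each $w$. In particular,
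$$A(h)=\mathbb E_\infty[\tau_h]\qquad\text{and}\qquad N(h)=\mathbb E_1[\tau_h]$$
are continuous. They tend to $1$ as $h\to-\infty$ and to $\infty$ as $h\to\infty$.

Let $\sigma=\inf\{k\ge1:S_k\notin(0,h]\}$, which equals $1$ if $h\le0$. For $i\in\{1,\infty\}$, let $\alpha_i=\mathbb P_i(S_\sigma>h)$. Denote the overshoot by $\xi=W_{\tau_h}-h$, and put $\zeta=\mathbb E_1[e^{-\xi}]$.

A CuSum run consists of independent repetitions of the test $\sigma$ [6]. Thus $\xi$ has the law of $S_\sigma-h$ given $S_\sigma>h$. Wald's likelihood ratio identity $\mathbb P_\infty(S_\sigma\in dx)=e^{-x}\mathbb P_1(S_\sigma\in dx)$ then gives
$$\alpha_\infty=e^{-h}\zeta\,\alpha_1,\qquad\mathbb P_\infty(\xi\in dx)=\zeta^{-1}e^{-x}\,\mathbb P_1(\xi\in dx).\tag{11}$$

The first lemma computes the mean run length when the statistic starts at the threshold. It combines Kac's recurrence formula [14] with the classical duality between reflecting and absorbing barriers [13]. A direct proof is given in Appendix A.

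**Lemma III.2.** For every real $h$ and $i\in\{1,\infty\}$, $\mathbb E_i[\tau_h^h]=1/\alpha_i$.

**Lemma III.3** (Slope of the trade-off curve). Fix $h\in\mathbb R$ and $\epsilon\in(0,1)$. For all sufficiently small $\delta>0$,
$$A(h+\delta)-A(h)\ge(1-\epsilon)\,e^h\zeta^{-2}\,\big(N(h+\delta)-N(h)\big).$$

*Proof:* The times $\tau_{h+\delta}$ and $\tau_h$ differ only on $\{\xi\le\delta\}$. On that event the run continues from some $w\in(h,h+\delta]$. Two paths of $W$ started $\delta$ apart remain at most $\delta$ apart, so
$$\tau_h^h\le\tau_{h+\delta}^{h+\delta}\le\tau_{h+\delta}^w\le\tau_{h+\delta}^h.$$
The strong Markov property, Lemma III.2 and (11) give
$$A(h+\delta)-A(h)\ge\frac{\mathbb P_\infty(\xi\le\delta)}{\alpha_\infty}\ge e^{-\delta}\,e^h\zeta^{-2}\,\frac{\mathbb P_1(\xi\le\delta)}{\alpha_1}.$$
In the same way,
$$N(h+\delta)-N(h)\le\mathbb P_1(\xi\le\delta)\,\mathbb E_1[\tau_{h+\delta}^h].$$
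As $\delta\downarrow0$, $\mathbb E_1[\tau_{h+\delta}^h]$ tends to $1/\alpha_1$ by continuity and Lemma III.2. ∎

The squared overshoot factor is familiar from renewal approximations of the AT2FA as $h\to\infty$ [9]. Here it appears at every threshold. The third lemma, proved in Appendix B, shows that the same factor controls the delay.

**Lemma III.4.** For every real $h$, and for $\Delta$ as in Proposition III.3,
$$\Delta\,(N(h)-1)\le h-2\log\zeta.$$

*Proof of Proposition III.3:* Fix $\epsilon\in(0,1/2)$ and define
$$\Xi(h)=A(h)-(1-2\epsilon)\,\frac{e^{\Delta(N(h)-1)}-1}{\Delta}.$$
Lemmas III.3 and III.4 show that, for each $h$ and all small $\delta>0$,
$$A(h+\delta)-A(h)\ge(1-\epsilon)\,e^{\Delta(N(h)-1)}\big(N(h+\delta)-N(h)\big).$$
By the mean value theorem and the continuity of $N$, it follows that $\Xi(h+\delta)\ge\Xi(h)$ for all small $\delta>0$. A continuous function with this property at every $h$ is non-decreasing. Hence $\Xi(h)\ge\Xi(-\infty)=1$. Letting $\epsilon\downarrow0$ gives
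$$A(h)-1\ge\frac{e^{\Delta(N(h)-1)}-1}{\Delta}.$$
Choose $h$ with $A(h)=\gamma$. Then $n(\gamma)\le N(h)$, which proves (9) and the upper bound in (10).

For the lower bound in (10), let $\vartheta=\arccos e^{-r/2}$. For small $\epsilon>0$, take the Bernoulli pair with $p_0=\cos^2(\vartheta+\epsilon)$ and $p_1=\cos^2\epsilon$. It satisfies $R=r$, and $Y\le\log(p_1/p_0)$, which tends to $r$ as $\epsilon\downarrow0$. By Proposition III.2(b) and the inequality $1-e^{-r}\ge re^{-r/2}$, the supremum is at least
$$\frac{\log(1+\gamma re^{-r/2})}{r}\ge\frac{\log(1+\gamma r)}{r}-\frac12.\qquad∎$$

## IV. Limiting behavior of $n(\gamma)$ without the overshoot conditions

We now fix $q_0=q$ and let $q_1=q_\gamma$ depend on $\gamma$. All divergences then depend on $\gamma$, and limits are taken as $\gamma\to\infty$. We do not assume that $q_\gamma$ converges.

**Proposition IV.1** (No overshoot condition). For every $\gamma>1$,
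$$\frac{\gamma}{(1+H\sqrt\gamma)^2}\le n(\gamma)\le1+\frac{\log(1+\gamma H^2)}{H^2}.\tag{12}$$
Consequently, the adversary is covert if and only if $\gamma H^2=O(1)$, and $n(\gamma)\sim\gamma$ if and only if $\gamma H^2\to0$. If $\gamma H^2\to y\in(0,\infty)$, then every limit point of $n(\gamma)/\gamma$ lies in
$$\left[\frac1{(1+\sqrt y)^2},\ \frac{\log(1+y)}{y}\right].\tag{13}$$
For every $q$ and $y$, each endpoint is attained by some family $q_\gamma$.

*Proof:* The lower bound is in (8). The upper bound follows from (9), because $R\ge H^2$ and $x\mapsto\log(1+\gamma x)/x$ is decreasing. The asymptotic statements follow on dividing (12) by $\gamma$. Sections V-A and V-B give families that attain the endpoints. ∎

In the Gaussian and exponential models of [1], $D_0\sim D_1\sim2H^2$. The limit in those models is therefore $G(2y)/(2y)$, which compares with (13) as follows.

| $y=\lim\gamma H^2$ | smallest limit | models of [1] | largest limit |
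|---|---|---|---|
| 0.1 | 0.58 | 0.68 | 0.95 |
| 1 | 0.25 | 0.36 | 0.69 |
| 10 | 0.058 | 0.11 | 0.24 |

We next keep condition (U) and drop condition (L).

**Proposition IV.2** (Upper overshoot condition only). Assume that $D_1<\infty$ and that (U) holds under $q_\gamma$. Then
$$(1-o(1))\,G(\gamma D_1)\le n(\gamma)D_1\le(1+o(1))\log(1+\gamma D_1).\tag{14}$$
In particular, $n(\gamma)\sim\log(\gamma D_1)/D_1$ if $\gamma D_1\to\infty$, and $n(\gamma)\sim\gamma$ if $\gamma D_1\to0$. When $\gamma D_1\to y\in(0,\infty)$, neither bound in (14) can be improved.

*Proof:* Fix $\epsilon>0$, and let $T$ be the exit time of $S_k$ from $(-\epsilon/4,\epsilon/4)$. An increment larger than $\epsilon/2$ ends this test, so
$$\sum_{k\le T}(Y_k-\epsilon/2)^+\le(S_T-\epsilon/4)^+.$$
Wald's identity and (U) give $\mathbb E_1[T]\,\mathbb E_1[(Y-\epsilon/2)^+]\to0$.

Let $\phi(x)=e^{-x}+x-1$. Since $\mathbb E_1[e^{-S_T}]=1$ and $|S_T|\ge\epsilon/4$,
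$$D_1\mathbb E_1[T]=\mathbb E_1[S_T]=\mathbb E_1[\phi(S_T)]\ge\phi(\epsilon/4)>0.$$
Combining the last two facts, we obtain
$$\mathbb E_1[Y\mathbf 1_{\{Y>\epsilon\}}]\le2\,\mathbb E_1[(Y-\epsilon/2)^+]=o(D_1)\qquad\text{for every }\epsilon>0.\tag{15}$$
It follows that $D_1\to0$ and $K\sim D_1$. The upper bound in (14) now follows from (9) with $\Delta=K$. The additive $1$ is negligible because $\log(1+\gamma D_1)/D_1\to\infty$.

For the lower bound, note that $f''\ge e^{-\epsilon}f_1''$ on $(0,e^\epsilon]$, so $f\ge e^{-\epsilon}f_1$ there. Also $f_1(L)=L\phi(Y)$, and $\phi(x)\le x$ for $x\ge0$. Thus
$$D_1\ge D_*\ge e^{-\epsilon}\big(D_1-\mathbb E_1[Y\mathbf 1_{\{Y>\epsilon\}}]\big),$$
and (15) gives $D_*\sim D_1$. Proposition III.2(a) and the concavity of $G$ yield the lower bound.

A Gaussian mean shift satisfies (U), and has $n(\gamma)/\gamma\to G(y)/y$ when $\gamma D_1\to y$ [1, Props. IV.1 and IV.2]. It therefore attains the lower bound. The model of Section V-B attains the upper bound. ∎

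In [1] the total damage is $n(\gamma)D_0^\rho$ with $\rho\in(0,1)$, and its largest order is $\gamma^{1-\rho}$. Section V-C shows that this order can be exceeded once the overshoot conditions are removed. The order is restored, with a sharp constant, when damage is measured by $H^2$.

**Corollary IV.1.** For every $q$ and every $\rho\in(0,1)$,
$$\sup_{q_\gamma}\,n(\gamma)H^{2\rho}\sim c_\rho\,\gamma^{1-\rho},\qquad c_\rho=\max_{y>0}\,y^{\rho-1}\log(1+y).$$

*Proof:* Since $H^2\le2$, (12) gives $n(\gamma)H^{2\rho}\le2^\rho+c_\rho\gamma^{1-\rho}$. The model of Section V-B, with the maximizing $y$, attains this bound asymptotically. ∎

For $\rho=1/2$ we have $c_\rho\approx0.805$. The best constant in the models of [1] is $\max_yG(2y)/(2\sqrt y)\approx0.384$.

## V. Application to rare-event models

In each model below $q$ is arbitrary. Placing the rare events in the upper tail of $q$ makes $q_\gamma\to q$ almost everywhere.

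### A. A rare event made more frequent

Fix $x>1$ and take the Bernoulli pair $(1/\gamma,x/\gamma)$ for $\gamma>x$. By Proposition III.1, $n(\gamma)=\gamma/x$. A direct computation gives
$$\gamma H^2\to(\sqrt x-1)^2,\qquad\gamma D_0\to x-1-\log x.$$
The choice $x=(1+\sqrt y)^2$ attains the lower endpoint of (13). The second limit, together with (1), shows that the bound $n(\gamma)\ge\gamma G'(\gamma D_0)$ is asymptotically attained as well.

### B. A rare event suppressed

Fix $y>0$, put $M=y/\gamma$, and take the Bernoulli pair with $p_1=1-M^2$ and $p_0=p_1e^{-M}$. The complement of $\mathcal A$ has probability about $M$ before the change and $M^2$ after it. We find
$$Y\le M,\qquad H^2\sim D_1\sim M,\qquad D_0\sim M\log(1/M).$$
Proposition III.2(b) and (12) give $n(\gamma)/\gamma\to\log(1+y)/y$, the upper endpoint of (13).

The upper overshoot is at most $M$, so (U) holds under both pdfs. This model therefore attains the upper bound in (14) too. It is covert although $\gamma D_0\to\infty$. Formula (2) would give $n(\gamma)\sim\gamma\log\log\gamma/y$, which exceeds $\gamma$. Hence (L) cannot be dropped from (2).

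### C. Two rare events exchanged

Take two disjoint sets with $q$-probabilities $\epsilon$ and $\epsilon e^{-m}$. Let $q_\gamma/q$ equal $e^{-m}$ on the first set, $e^m$ on the second, and $1$ elsewhere. Then
$$D_0=D_1=\epsilon m(1-e^{-m}),\qquad H^2\le2\epsilon.$$
With $\epsilon=\gamma^{-2}$, Proposition IV.1 gives $n(\gamma)\sim\gamma$ for every choice of $m$, while the KL divergences can be given any positive value. They therefore imply no asymptotic upper bound better than $n(\gamma)\le\gamma$. For $m=\gamma^2$ both tend to $1$, and the damage $n(\gamma)D_0^\rho$ is asymptotic to $\gamma$.

**Remark V.1** (The order $1/2$ cannot be raised). For $0<s<1$, let $R_s=(s-1)^{-1}\log\int q_\gamma^sq^{1-s}$. Since $R_s$ is non-decreasing in $s$, (9) holds with $\Delta=R_s$ for all $s\le1/2$. It fails for every $s\in(1/2,1)$.

To see this, take $\epsilon=z/\gamma$ and $m=\gamma$ above, so that $\gamma R_s\to z/(1-s)$. The total variation distance is at most $\epsilon$. Lemma III.1 with $\Psi(u)=u$ and $c=1-n\epsilon$ then gives $n(\gamma)/\gamma\ge1/(1+z)$. For small $z$ this is $1-z+O(z^2)$. The bound (9) would give the smaller limit $1-z/(2(1-s))+O(z^2)$.

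## VI. Conclusion

For known, mutually absolutely continuous pdfs, we have found the sharp limits on Lorden's delay at a given Hellinger distance, with no assumption on the overshoots. They give a necessary and sufficient condition for covertness. They also show that the Gaussian and exponential adversaries of [1] have the right order on this scale, but not the best constant.

We have not determined the sharp bounds under condition (L) alone. It would also be useful to know whether the slope argument extends to dependent observations.

## Appendix A: Proof of Lemma III.2

We omit the index $i$. If $h\le0$, then $\tau_h^h$ is geometric with success probability $\mathbb P(Y>h)=\alpha$, and the claim holds.

Let $h>0$, and consider the doubly reflected walk
$$V_0=h,\qquad V_k=\min\{h,(V_{k-1}+Y_k)^+\}.$$
Say that an *overflow* occurs at time $k$ if $V_{k-1}+Y_k>h$. The first overflow occurs at $\tau_h^h$, and every overflow returns the walk to $h$. The overflows therefore form a renewal process with mean gap $\mathbb E[\tau_h^h]$.

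The event $\{V_j+s>h\}$ is certain if $s>h$ and impossible if $s\le0$. If $0<s\le h$ and $j\ge1$, it coincides with $\{V_{j-1}+Y_j+s>h\}$. Apply this repeatedly, starting from $j=k-1$ and $s=Y_k$. Whenever the reversed sums $Y_k,\ Y_k+Y_{k-1},\ldots$ leave $(0,h]$ within $k$ steps, an overflow occurs at time $k$ if and only if they leave above $h$.

The reversed sums have the law of $(S_1,\ldots,S_k)$. Hence
$$|\mathbb P(\text{overflow at time }k)-\alpha|\le\mathbb P(\sigma>k)\to0.$$
The elementary renewal theorem gives $\alpha=1/\mathbb E[\tau_h^h]$. ∎

## Appendix B: Proof of Lemma III.4

For $\Delta=K$, let $\psi(x)=\min\{x,1/2\}$. For $\Delta=R$, let
$$\psi(x)=\begin{cases}x,&x\le R,\\ R+2\big(1-e^{-(x-R)/2}\big),&x>R.\end{cases}$$
In both cases $\psi$ is non-decreasing and 1-Lipschitz, with $\psi(x)\le x$, and $\psi(Y)$ is integrable under $\mathbb P_1$. We also have
$$\mathbb E_1[\psi(Y)]\ge\Delta,\qquad\psi(x)\le\Delta+2(1-e^{-x})\quad\text{for }x\ge0.\tag{16}$$
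For $\Delta=K$, the first inequality is the definition of $K$. The second follows from $\min\{x,1\}\le2(1-e^{-x})$ for $x\ge0$.

For $\Delta=R$, the first inequality follows from $\psi(x)\ge R+2(1-e^{-(x-R)/2})$ on $\mathbb R$, together with $\mathbb E_1[e^{-Y/2}]=e^{-R/2}$. The second is immediate from the definition of $\psi$.

Write $\tau=\tau_h$. Wald's identity and (16) give
$$\Delta N(h)\le\mathbb E_1\Big[\sum_{k\le\tau}\psi(Y_k)\Big].\tag{17}$$
We will also use $1-\zeta\le-\log\zeta$.

*Case $h>0$.* Let $v=W_{\tau-1}^+\in[0,h]$. Then $\sum_{k<\tau}\psi(Y_k)\le S_{\tau-1}\le v$. Since $Y_\tau=h-v+\xi$, we also have $\psi(Y_\tau)\le h-v+\psi(\xi)$. By (16) and (17),
$$\Delta N(h)\le h+\mathbb E_1[\psi(\xi)]\le h+\Delta+2(1-\zeta)\le h+\Delta-2\log\zeta.$$

*Case $h\le0$ and $\Delta=R$.* Here $\tau$ is the first $k$ with $Y_k>h$, and $N(h)=1/\alpha_1$. On $\{Y\le h\}$ we have $e^{-Y/2}\ge1$. On $\{Y>h\}$ we have $e^{-Y/2}\ge e^{-h/2}e^{-(Y-h)}$. By the weighted arithmetic–geometric mean inequality,
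$$e^{-R/2}\ge1-\alpha_1+\alpha_1e^{-h/2}\zeta\ge(e^{-h/2}\zeta)^{\alpha_1}.$$
Hence $RN(h)\le h-2\log\zeta$.

*Case $h\le0$ and $\Delta=K$.* All increments before time $\tau$ are non-positive, so (17) gives
$$KN(h)\le\mathbb E_1[\min\{h+\xi,1/2\}].$$
If $h\ge-1/2$, the right-hand side is at most
$$h+\mathbb E_1[\min\{\xi,1\}]\le h+2(1-\zeta)\le h-2\log\zeta.$$
If $h<-1/2$, note that $1-\alpha_1=\mathbb E_\infty[L\mathbf 1_{\{Y\le h\}}]\le1-\alpha_\infty$. By (11), this means $\zeta\le e^h$. Therefore $h-2\log\zeta\ge-h>1/2\ge KN(h)$. ∎

## Appendix C: Proof of (9) when $Y$ has atoms

Use the variables $U_k$ to generate independent standard Gaussian variables $\eta_k$. For $s>0$, let the detector work with $X_k'=Y_k+s\eta_k$. These observations are independent and have positive pdfs before and after the change. Their likelihood ratio is $L'=\ell(X_1')$, where $\ell(x)=\mathbb E_\infty[e^Y\mid X_1'=x]$.

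Differentiating the Gaussian kernel gives
$$\ell'(x)=s^{-2}\operatorname{Cov}_\infty(e^Y,Y\mid X_1'=x).$$
This is positive because $Y$ is not constant. Hence $L'$ has no atoms. The CuSum rule built from the $X_k'$ is a stopping time for $(\mathcal F_k)$, so (9) holds with the quantities $R'$ and $K'$ of the smoothed model in place of $R$ and $K$.

Conditional expectation is a contraction in mean, so
$$\mathbb E_\infty|L'-L|\le2\,\mathbb E_\infty|e^{X_1'}-L|=2\,\mathbb E|e^{s\eta_1}-1|\to0\qquad\text{as }s\downarrow0.$$
Both $e^{-R/2}=\mathbb E_\infty[\sqrt L]$ and $K=\mathbb E_\infty[L\min\{\log L,1/2\}]$ are expectations of continuous functions of $L$ with at most linear growth. Thus $R'\to R$ and $K'\to K$. Letting $s\downarrow0$ proves (9). ∎
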